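# Learning k-term DNF with few membership queries and few terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro, Guijarro and Lavín showed that polynomially many equivalence queries cannot learn even monotone k-term DNF when the hypotheses have k terms. We ask how many extra terms, or how many membership queries, overcome this obstacle. Fix k ≥ 2, and allow hypotheses with $m^{k-1}$ terms and $r\le n/(10k)$ membership queries. We prove that the logarithm of the optimal number of equivalence queries is
$$\Theta\Big(\log n+\frac nm\log\min\Big\{m,\frac n{r+1}\Big\}\Big).$$
This holds for monotone, nearly monotone and general k-term DNF. The lower bound is unconditional, and the upper bound also bounds the running time. In particular, $\Theta(n^{k-1})$ terms are necessary and sufficient for learning with polynomially many equivalence queries, and $n^{1-\varepsilon}$ membership queries do not change this.

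## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner may ask for the value of the target at a point (a membership query). It may also propose a hypothesis, and receive a counterexample if the hypothesis is wrong (an equivalence query). With both kinds of query, k-term DNF is properly learnable in polynomial time for every constant k [Ang87]. Faster algorithms appear in [BGHM93] and [Ber93].

Castro, Guijarro and Lavín [CGL96] studied each kind of query separately for (k,j)-DNF, the k-term formulas with at most j negations per term. They showed that polynomially many membership queries suffice for this class. Their Theorem 6 says that polynomially many equivalence queries do not, if the hypotheses have k terms. Its proof uses that exact number: k terms, each with more than n/k variables, cannot be disjoint. So how much does the learner lack? Would k+1 terms be enough, or $\sqrt n$ terms? Would a few membership queries do instead?

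Let us recall what is known. Blum and Singh [BS90] PAC learn k-term DNF by DNF formulas with $O(n^{k-1})$ terms. Simon's algorithm for decision trees of bounded rank [Sim95] gives an efficient equivalence query learner whose hypotheses have $n^{O(k)}$ terms. The hardness results of Pitt and Valiant [PV88] and of Khot and Saket [KS08] restrict the size of the hypotheses, but they are conditional and do not bound the number of queries.

The closest work is by Hellerstein, Kletenik, Sellie and Servedio [HKSS12], who sharpen the approximate fingerprints of [Ang90]. For targets of polynomial size and $17\le c\le\sqrt{n/(2\log n)}$, they show that hypotheses with $2^{n/c}$ terms require $n^c$ equivalence queries, and that this is essentially tight. They also prove a superpolynomial bound for log n-term DNF. These lower bounds use targets with a growing number of terms and allow no membership queries.

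We determine the tradeoff among all three resources for constant k, up to a polynomial in the number of equivalence queries. If that number is to be polynomial, the answer is as follows. Here C is a large enough constant depending on k.

| Membership queries | Terms necessary and sufficient |
|---|---|
| from $0$ to $n^{1-\varepsilon}$ | $\Theta(n^{k-1})$ |
| $n/\log n$ | $\Theta((n\log\log n/\log n)^{k-1})$ |
| $n/(10k)$ | $\Theta((n/\log n)^{k-1})$ |
| $Cn$ | $k$ |

The last line is included for contrast, and we claim no novelty for it (compare [Ber93]). The number j of negations, which governs learning from membership queries alone, has no effect on the tradeoff.

Section 2 fixes notation. Section 3 gives the algorithms, and Section 4 gives the matching lower bounds and the main theorem. Section 5 transfers the results to other classes.

## 2 Definitions

Throughout, k ≥ 2 is fixed and n is large enough in terms of k. Constants in asymptotic notation depend only on k, and log is to base 2.

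Variables are identified with elements of $[n]=\{1,\dots,n\}$. A term is a set of literals, read as their conjunction, and var(t) is the set of variables of the term t. The empty term is true. We write flip(a,S) for the assignment a with the variables in S changed, and $a[Z]$ for the assignment whose set of zeros is Z. An assignment is *positive* if it satisfies the target and *negative* otherwise.

Let $\mathcal C$ be any class that contains monotone k-term DNF and is contained in k-term DNF, such as (k,j)-DNF. Learners are deterministic, and they finish when an equivalence query is answered "yes". Let $\mathrm{EQ}(n,s,r)$ be the least worst-case number of equivalence queries of a learner for $\mathcal C$ that asks at most r membership queries and whose hypotheses are DNF formulas with at most s terms. For s ≥ k we put
$$m=s^{1/(k-1)},\qquad \mu=\min\{m,\ n/(r+1)\}.$$

## 3 Positive Results

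In this section the target is an arbitrary k-term DNF, of which we fix one representation. We assume $8\le m\le n$ and put $b=\lceil 8n/m\rceil$.

The starting point comes from [BS90]: a positive example that falsifies part of one target term must satisfy one of the others. We apply this to blocks of up to b literals. The difficulty is to cover a target term by few blocks without trying too many covers.

### 3.1 A Tree of Blocks

Fix $\ell\le k$ and families $\mathcal B_1,\dots,\mathcal B_\ell$ of terms, called *blocks*. Each family has at most F members, where F ≥ 2. A *node* is a sequence $\sigma=(I_1,\dots,I_i)$ with $0\le i\le\ell$ and each $I_l\in\mathcal B_l$. Its children are written $\sigma I$. The root is the empty sequence. Nodes of length ℓ are *leaves*, and the others are *inner*. Every node is alive or dead.

We will supply a function **Candidates**(σ) for inner nodes, whose result depends only on σ and on which nodes are alive. It returns a possibly empty list of at most Γ sets of blocks. Each of these sets has at most m/2 members, and σI is alive for every member I.

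The *cover* of σ is the first candidate whose conjunction $t_\sigma$ is falsified by all stored negative counterexamples, if there is such a candidate.

```
procedure Learn
    make all nodes alive
    loop
        while possible, kill
            a live leaf such that some stored positive example
                falsifies all its blocks, or
            a live inner node that has no cover
        if the root is dead then return
        h := disjunction of t_σ over the inner nodes σ reached
             from the root by following blocks of covers
        ask an equivalence query on h
        if "yes" then halt, else store the counterexample
```
Figure 1: The common part of the two algorithms

**Lemma 1** *Every hypothesis of Learn has at most $m^{k-1}$ terms. Learn halts or returns after $O(F^{2k}\Gamma)$ equivalence queries.*

**Proof.** The number of terms is at most $\sum_{i<\ell}(m/2)^i\le k(m/2)^{k-1}\le m^{k-1}$.

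A positive counterexample falsifies every term $t_\sigma$ of h, and hence some block in the cover of each such σ. Following these blocks from the root leads to a live leaf, which is then killed.

A negative counterexample satisfies some $t_\sigma$ and so excludes the current cover of σ. The lists of candidates stay the same until a node dies. There are at most $2F^k$ nodes, so a node dies at least once every $2F^k\Gamma+1$ queries. □

### 3.2 Equivalence Queries Alone

Take ℓ = k, and let the blocks be all sets of at most b literals. Candidates(σ) greedily builds a maximal family $\mathcal I$ of pairwise disjoint blocks I with |I| = b and σI alive. It lists the sets $\mathcal I\cup\{E\}$ with |E| < b and σE alive.

A candidate has at most $2n/b+1\le m/2$ blocks. Since there are at most $(2en/b)^b\le m^b$ blocks, we may take $F=\Gamma=m^b$.

Write the target as $t_1\vee\dots\vee t_k$, padding with contradictory terms if necessary. Call a node *correct* if its i-th block is a subset of $t_i$ for every i. We claim that no correct node dies.

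Otherwise let σ be the first to die. It is not a leaf, because each positive example satisfies some $t_i$. So σ has length i−1 for some i ≤ k, and its correct children are alive. By maximality of $\mathcal I$, the set $E=t_i\setminus\bigcup\mathcal I$ has fewer than b literals. Thus $\mathcal I\cup\{E\}$ is a candidate whose conjunction implies $t_i$. Hence σ has a cover, a contradiction.

The root is correct, so Learn halts with "yes". This proves:

**Theorem 2** *For $8\le m\le n$, k-term DNF is learnable from equivalence queries with at most $m^{k-1}$ terms, with time and number of queries $n^{O(1)}m^{O(n/m)}$.*

### 3.3 Adding Membership Queries

We now replace the base m in this bound by any integer D ≥ 2. We use far fewer blocks. These suffice where a target term is dense, and membership queries deal with the parts where it is sparse.

**Lemma 3** *There is a family $\mathcal F$ of at most $n^3(15D)^b$ subsets of [n] with the following property. Let $\emptyset\ne Y\subseteq[n]$ and $\beta=\lceil b\sqrt{|Y|/n}\,\rceil$. Then there is $B\subseteq Y$ with $|B|=\min\{|Y|,\beta D\}$ such that every subset of B with at most β elements is in $\mathcal F$.*

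**Proof.** For $y\in[n]$ let $\beta_y=\lceil b\sqrt{y/n}\rceil\le b$ and $\lambda_y=\lfloor 2nD\beta_y/y\rfloor$. Put a set in $\mathcal F$ if, for some y, it has at most $\beta_y$ elements and lies in an interval of $\lambda_y$ integers. For each y and each of the n starting points, the number of such sets is at most
$$(e\lambda_y/\beta_y)^{\beta_y}\le(2eD)^b\,(n/y)^{b\sqrt{y/n}+1}\le n\,(2e^2D)^b,$$
since $\sqrt z\ln(1/z)\le1$ on (0,1]. This gives the bound on $|\mathcal F|$.

Let y = |Y|. If $y<\beta D$ then $\lambda_y\ge n$, and B = Y works. Otherwise Y contains $\lfloor y/(\beta D)\rfloor\ge y/(2\beta D)$ disjoint runs of βD successive elements. These span disjoint intervals, so one of them lies in an interval of $\lambda_y$ integers. □

We call (B,β) the *batch* of Y, and β its *threshold*. The proof shows how to compute it and how to list $\mathcal F$.

**Probes and hints.** A *probe* is a positive assignment $a_i$ together with a set $P_i$ of variables. Let $C_i$ be the subcube of assignments that agree with $a_i$ on $P_i$. Let $\tau_i$ be the first target term satisfied by $a_i$.

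For now we allow the learner *hints*, which are truthful answers to questions "is v in $\mathrm{var}(\tau_i)$?". It will use O(1) hints in all, and we remove them at the end. On creating a probe, it finds $G_i=P_i\cap\mathrm{var}(\tau_i)$ with $|P_i|$ hints.

A variable $v\notin P_i$ is *forced* for probe i if $\mathrm{flip}(a_i,\{v\})$ is known to be negative. In that case $v\in\mathrm{var}(\tau_i)$. It is *free* if we know a positive assignment in $C_i$ that differs from $a_i$ on v. A variable may be both.

The algorithm runs in *phases*. A phase has probes $1,\dots,\ell$, where ℓ ≤ k. It ends with "yes" or with one of two outcomes:

- **(O1)** A positive y and, for each i ≤ ℓ, a variable $v_i\in\mathrm{var}(\tau_i)$ on which y differs from $a_i$.
- **(O2)** An index i and a negative y that agrees with $a_i$ on $G_i$, such that every variable outside $P_i$ on which y differs from $a_i$ is free for probe i.

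We need two subroutines. The first is binary splitting, as in group testing.

**Lemma 4** *Let B be disjoint from $P_i$, with $|B|\le\beta D$. With at most $6\beta\log D$ membership queries we can either reach (O2), or find a set $E\subseteq B$ of at most β forced variables such that, if |E| < β, all of $B\setminus E$ is free.*

**Proof.** Cut B into at most β pieces of size at most D. For a piece S, query $\mathrm{flip}(a_i,S)$. If it is positive, all of S is free, and we go to the next piece.

If it is negative, halve S, query the flip of each half, and continue with a negative half. If at some point both halves are positive, then the flip of their union gives (O2). Otherwise we arrive at a single forced variable. We move it from the piece to E and start on the piece again.

We stop when |E| = β or the pieces run out. This takes at most $\beta+\beta(1+2\lceil\log D\rceil)\le6\beta\log D$ queries. □

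**Lemma 5** *Given a negative y, we can find a variable of $\tau_i$ on which y differs from $a_i$, using O(log n) membership queries and at most k hints.*

**Proof.** Start with $a=a_i$. Binary search on a shortest path from a to y finds a positive z and a variable v such that $z_v=a_v\ne y_v$ and flip(z,{v}) is negative. Any target term t satisfied by z contains the literal of v that is true in a.

Ask whether $v\in\mathrm{var}(\tau_i)$. If so, return v. If not, replace a by flip(a,{v}), which still satisfies $\tau_i$, and repeat. The smallest subcube containing a and y shrinks, and t ceases to be satisfiable on it. Since $\tau_i$ remains satisfiable on it, this happens at most k−1 times. □

**A phase.** For each probe we keep sets $K_i$ (known) and $U_i$ (undecided), initially $G_i$ and $[n]\setminus P_i$. We maintain the following invariant:

> $G_i\subseteq K_i\subseteq\mathrm{var}(\tau_i)$, and every variable outside $P_i\cup K_i\cup U_i$ is free for probe i.

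We call Learn with $\mathcal B_i=\mathcal F\cup\{K_i\}$ and the function of Figure 2. At level i, a set of variables stands for the term saying that these variables agree with $a_i$.

```
function Candidates(σ)                    (σ has length i−1)
    if σK_i is dead then return the empty list
    𝓘 := {K_i};  Y := U_i;  no batch is pending
    while Y ≠ ∅ do
        (B,β) := the batch of Y
        if σI is alive for some I ⊆ B with |I| = β then
            add the first such I to 𝓘;  Y := Y − I
        else
            declare (B,β) pending;  Y := Y − B
            if the pending thresholds sum to more than 2b then
                return the empty list
    let (B_1,β_1),…,(B_q,β_q) be the pending batches
    return all sets 𝓘 ∪ {E_1,…,E_q} with
        E_p ⊆ B_p, |E_p| < β_p and σE_p alive for every p
```
Figure 2: Covering a term in batches

Every iteration except possibly the last removes at least $\beta\ge b\sqrt{|Y|/n}$ elements from Y. It therefore lowers $\sqrt{|Y|}$ by at least $b/(2\sqrt n)$. So a candidate has at most $2n/b+2\le m/2$ blocks. There are at most $\prod_p(eD)^{\beta_p}$ candidates, and Lemma 1 applies with
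$$F=n^3(15D)^b+1,\qquad \Gamma=(eD)^{2b}.$$

This time the root may die. The next lemma turns its death into progress.

**Lemma 6** *Suppose Learn returns. With at most $18kb\log D$ membership queries we can reach (O1) or (O2), or remove more than bD variables from some $U_i$ while keeping the invariant.*

**Proof.** We walk down from the root through dead nodes $\sigma=(I_1,\dots,I_{i-1})$ that satisfy $I_l\subseteq\mathrm{var}(\tau_l)$ for all l. If σ is a leaf, the positive example that killed it gives (O1).

Let σ be inner. If $\sigma K_i$ is dead, move there. Otherwise consider the call of Candidates on which σ was killed. Its pending batches $(B_1,\beta_1),\dots,(B_q,\beta_q)$ have thresholds summing to at most 3b. Apply Lemma 4 to each of them, at a total cost of at most $18b\log D$ queries. Unless (O2) occurs, we obtain sets $E_p\subseteq B_p$ of forced variables.

If some $\sigma E_p$ is dead, move there. This includes the case $|E_p|=\beta_p$, by the definition of a pending batch. Otherwise, for every p, the node $\sigma E_p$ is alive, $|E_p|<\beta_p$, and $B_p\setminus E_p$ is free. There are two cases.

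1. The thresholds sum to more than 2b. All pending batches but the last have size exactly $\beta_pD$, and they are disjoint, so together they contain more than bD variables. Remove all the $B_p$ from $U_i$, and add all the $E_p$ to $K_i$.

2. The thresholds sum to at most 2b. Then the loop ended with Y = ∅, and $\mathcal I\cup\{E_1,\dots,E_q\}$ was a candidate. Since σ had no cover, some stored negative y satisfies the conjunction of this candidate. So y agrees with $a_i$ on $K_i$, and on all of $U_i$ outside the free sets $B_p\setminus E_p$. By the invariant, this is (O2).

The walk visits at most k inner nodes. □

A phase alternates Learn with Lemma 6 until it obtains "yes", (O1) or (O2). This takes at most $1+kn/(bD)$ rounds.

**Between phases.** The first phase has no probes. We maintain that $\tau_i$ is false throughout $C_l$ whenever i < l. This makes the terms $\tau_i$ distinct, so there are never more than k probes.

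After (O1), append the probe with $a_{\ell+1}=y$ and $P_{\ell+1}=\{v_1,\dots,v_\ell\}$. All earlier $\tau_i$ are false on its subcube.

After (O2), use Lemma 5 to find $v\in\mathrm{var}(\tau_i)$ on which y differs from $a_i$. Since y agrees with $a_i$ on $G_i$, we have $v\notin P_i$. So v is free, and we know a positive $z\in C_i$ that differs from $a_i$ on v. Replace probe i by $(z,P_i\cup\{v\})$ and delete all later probes. The new subcube is contained in the old one, and the old $\tau_i$ is false on it.

Let $c_i\in[k]$ be the number of target terms satisfiable on $C_i$. Both updates lexicographically decrease the k-tuple $(c_1,\dots,c_\ell,k+1,\dots,k+1)$. Hence there are at most $(k+1)^k$ phases, and the last ends with "yes". A probe starts with fewer than k variables in $P_i$ and is replaced fewer than k times, so $|P_i|\le2k$. The whole run therefore uses at most $H=3k(k+1)^k$ hints.

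**Removing the hints.** Run the algorithm from scratch with each of the $2^H$ possible strings of answers. Abandon a run if it needs more than k probes, cannot execute an instruction, or exceeds the time or query bounds of a truthful run. All hypotheses still have at most $m^{k-1}$ terms.

Cache the counterexamples across runs, so that the same hypothesis always receives the same one. All the runs are then consistent with a single teacher whose answer depends only on the query. One of the $2^H$ strings reproduces the truthful run against that teacher, so some run receives "yes". All costs grow by a constant factor.

**Query complexity.** A phase asks $O((b+n/D)\log D)$ membership queries by Lemma 6, and $O(nF^{2k}\Gamma)$ equivalence queries by Lemma 1. Between phases we ask O(log n) membership queries.

**Time complexity.** The time is polynomial in n, $F^k$ and Γ.

**Theorem 7** *For $8\le m\le n$ and D ≥ 2, k-term DNF is learnable with hypotheses of at most $m^{k-1}$ terms, using $O((n/D+n/m)\log D+\log n)$ membership queries. The time and the number of equivalence queries are $n^{O(1)}D^{O(n/m)}$.*

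The probes also give the last line of the table. In each phase, query $\mathrm{flip}(a_i,\{v\})$ for all i and all $v\notin P_i$. Let $K_i$ consist of $G_i$ and the forced variables, and propose the disjunction of the ℓ blocks $K_i$. A positive counterexample gives (O1), and a negative one gives (O2). This uses O(n) membership queries and O(1) hypotheses with at most k terms.

## 4 Lower Bounds

The bounds in this section are information theoretic. All targets are monotone formulas with disjoint terms, while hypotheses may contain negations.

As in [CGL96], the adversary keeps a supply of assignments that are positive for all its targets. A hypothesis with few terms can accept all of them only by having a very permissive term. Random partitions of the variables, similar to the targets of [CGL96], give the right bound except for the factor log μ. To gain that factor we partition a random independent set of a sparse graph.

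### 4.1 The Adversary

Put θ = 1−1/k. A *(u,w,γ)-system*, where γ > 0 and w is an integer with $1\le w\le u/2$, consists of a nonempty family $\mathcal E$ of subsets of [n], called *edges*, and a random set $J\subseteq[n]$. The set J always meets every edge in at most one variable, and:

- **(S1)** Every set U with |U| ≤ u is disjoint from at least half the edges.
- **(S2)** The union of any $|\mathcal E|/(2m)$ or more edges has at least w variables.
- **(S3)** Every set U with |U| ≤ u satisfies $\mathbb E\,\theta^{|U\cap J|}\le2e^{-\gamma|U|}$.

The next proof combines approximate fingerprints [Ang90] with a conditioning step in the spirit of density restoration in communication complexity [GLMWZ16]. That step absorbs the membership queries.

**Lemma 8** *If a (u,w,γ)-system exists and $r+2\le\gamma u/4$, then $\mathrm{EQ}(n,s,r)\ge e^{\gamma w/2}/(2k)$.*

**Proof.** Draw J, and place each of its elements independently and uniformly in one of $V_1,\dots,V_k$. The target is the disjunction of the k monotone terms with these sets of variables. So a[Z] is positive exactly when Z misses some $V_i$. This always happens if Z is a union of k−1 edges.

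Let $\varepsilon=e^{-\gamma w/2}$. We show how to answer the first $\lfloor1/(2k\varepsilon)\rfloor$ equivalence queries with counterexamples. The adversary keeps an event X on which all its answers are correct. It also keeps disjoint sets $W_1,\dots,W_k$, with union U, such that $W_i\cap V_i=\emptyset$ throughout X. Initially X is the whole space and U is empty.

Before each query, the adversary repeats the following step as long as possible. It chooses an index i and a set W of w variables outside U with $\Pr[W\cap V_i=\emptyset\mid X]\ge\varepsilon$. It intersects X with this event and adds W to $W_i$.

A membership query receives its more probable answer given X, and X is restricted accordingly.

Now consider an equivalence query h, and assume |U| ≤ u. Let $\mathcal E'$ be the set of edges disjoint from U. If h rejects $a[e_1\cup\dots\cup e_{k-1}]$ for some tuple of edges in $\mathcal E'$, return that assignment and leave X unchanged.

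Otherwise some term t of h accepts the assignments of at least $|\mathcal E'|^{k-1}/s=(|\mathcal E'|/m)^{k-1}$ tuples. At least $|\mathcal E'|/m$ distinct edges occur in these tuples. By (S1) and (S2), their union Z has at least w variables, all outside U.

The assignments accepted by a term are closed under coordinatewise AND, so h accepts a[Z]. Take any $W\subseteq Z$ of size w. Since the conditioning step no longer applies,
$$\Pr[a[Z]\text{ is positive}\mid X]\le\sum_{i}\Pr[W\cap V_i=\emptyset\mid X]<k\varepsilon .$$
Return a[Z], and restrict X to the targets for which it is negative.

It remains to check that U stays small. Together, the equivalence queries multiply Pr[X] by at least 1/2, the membership queries by at least $2^{-r}$, and the conditioning steps by at least $\varepsilon^{|U|/w}$. Given J, the probability that $W_i\cap V_i=\emptyset$ for all i is $\theta^{|U\cap J|}$. So, as long as |U| ≤ u, (S3) gives
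$$2^{-r-1}e^{-\gamma|U|/2}\le\Pr[X]\le2e^{-\gamma|U|}.$$
This forces $|U|\le2(r+2)/\gamma\le u/2$. A step adds only w ≤ u/2 variables, so by induction |U| never exceeds u/2. The left inequality shows that X remains nonempty. □

### 4.2 A Hard Distribution

We first need a graph whose small subgraphs are sparse. The construction is standard.

**Lemma 9** *For every integer $1\le d\le n$ there is a bipartite graph on [n] with maximum degree at most d and at least nd/100 edges, in which every set of $t\le n/d^3$ vertices spans at most 2t edges.*

**Proof.** Take sides of sizes ⌊n/2⌋ and ⌈n/2⌉, and include each edge independently with probability π = d/(8n). The probability that some set of $t\le n/d^3$ vertices spans more than 2t edges is at most
$$\sum_{1\le t\le n/d^3}\Big[\frac{en}{t}\Big(\frac{et\pi}{8}\Big)^2\Big]^t\le\sum_{t\ge1}200^{-t}<\frac1{100}.$$

Delete every edge with an endpoint of degree greater than d. By Markov's inequality, an included edge survives with probability at least 3/4. There are at least $n^2/5$ possible edges, so the expected number of survivors is at least 3nd/160. Their number never exceeds nd/2. Hence it is at least nd/100 with probability at least 2(3/160−1/100) > 1/100. □

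We use Finner's generalization of Hölder's inequality [Fin92]. Suppose $g_1,\dots,g_N$ are nonnegative functions of finitely many independent random variables, and each variable is an argument of at most q of the functions. Then
$$\mathbb E\prod_v g_v\le\prod_v(\mathbb E\,g_v^{\,q})^{1/q}.$$

**Lemma 10** *There is $d_0=d_0(k)$ such that, for every integer $d\ge d_0$ with $d^5\le\min\{m,n\}$, there is a system with*
$$u=\frac n{2d^3},\qquad w=\Big\lceil\frac{nd}{400m}\Big\rceil,\qquad\gamma=\frac{\ln d}{8kd}.$$

**Proof.** Choose $d_0\ge64$ so that $\sqrt d\ge k\ln d$ for all $d\ge d_0$. We have $w\le n/(400d^4)+n/d^5\le u/2$.

Let $\mathcal E$ be the edge set of the graph of Lemma 9, with sides L and R. Put $p=(\ln d)/(4d)$, so that γ = p/(2k). Let S contain each vertex of L independently with probability p. Let J consist of S and all the vertices of R with no neighbour in S. Then J is an independent set.

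A set of size at most u meets at most $ud\le nd/200$ edges, which gives (S1). If Z is the union of at least nd/(200m) edges, then either $|Z|>n/d^3\ge w$, or $|Z|\ge nd/(400m)$ by sparsity. This gives (S2).

For (S3), let 1 ≤ |U| ≤ u. If at least half of U lies in L, then
$$\mathbb E\,\theta^{|U\cap J|}\le(1-p/k)^{|U|/2}\le e^{-\gamma|U|}.$$

Otherwise let $W=U\cap R$ and $t=|W|\ge|U|/2$. Call a vertex of L *heavy* if it has at least five neighbours in W, and *light* otherwise. There are fewer than t heavy vertices. Indeed, t of them together with W would be $2t\le n/d^3$ vertices spanning at least 5t edges. By sparsity again, at most 4t edges join heavy vertices to W.

Let Ξ count the edges between W and the heavy vertices in S. For 0 ≤ δ ≤ d, convexity and $e^{2pd}=\sqrt d$ give $e^{2p\delta}-1\le\delta/\sqrt d$. Applying this to the number of neighbours in W of each heavy vertex, we get
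$$\mathbb E\,e^{2p\Xi}\le\exp(4pt/\sqrt d)\le e^{pt/2}.$$
By Markov's inequality, $\Pr[\Xi\ge t/2]\le e^{-pt/2}$.

Now fix the heavy part of S, with Ξ < t/2. The set W′ of vertices of W with no heavy neighbour in S has more than t/2 elements. For $v\in W'$, let $g_v=\theta$ if $v\in J$ and $g_v=1$ otherwise. This is a function of the choices made at the light neighbours of v. We have $v\in J$ with probability at least $(1-p)^d\ge e^{-2pd}=d^{-1/2}$. Therefore
$$\mathbb E\,g_v^4\le\mathbb E\,g_v\le1-\frac1{k\sqrt d}.$$
A light vertex affects at most four of these functions. By Finner's inequality, the conditional expectation of $\theta^{|W'\cap J|}$ is at most $\exp(-t/(8k\sqrt d))\le e^{-pt/2}$.

Altogether, $\mathbb E\,\theta^{|U\cap J|}\le2e^{-pt/2}\le2e^{-p|U|/4}\le2e^{-\gamma|U|}$. □

### 4.3 The Tradeoff

**Theorem 11** *For all s ≥ k and $0\le r\le n/(10k)$,*
$$\log\mathrm{EQ}(n,s,r)=\Theta\Big(\log n+\frac nm\log\mu\Big).$$
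*The upper bound also holds for the logarithm of the running time.*

**Proof.** *Lower bound.* We first show that $\mathrm{EQ}(n,s,r)\ge n/8$ for every s. The adversary starts with all $2^n$ monotone terms and answers membership queries by majority.

The binary entropy of 1/10 is below 1/2. So, while at least $2^{n/2}$ terms remain, subadditivity of entropy gives a variable v that occurs in between one tenth and nine tenths of them. For any hypothesis, $a[\{v\}]$ is then a counterexample for at least a tenth of the remaining terms. Since $2^{n-r}10^{-n/8}\ge2^{n/2}$, the adversary can answer ⌊n/8⌋ equivalence queries in this way.

It now suffices to show that
$$\ln\mathrm{EQ}(n,s,r)\ge\Omega\big((n/m)\log\mu\big)-\ln(2k).\tag{1}$$
Let $d=\lfloor\mu^{1/5}\rfloor$. If $d\ge\max\{d_0,128k\}$, take the system of Lemma 10. Then
$$r+2\le\frac{2n}{d^5}\le\frac{n\ln d}{64kd^4}=\frac{\gamma u}4,\qquad\frac{\gamma w}2\ge\frac{n\ln d}{6400\,km},$$
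and Lemma 8 gives (1).

Otherwise μ = O(1). Let the edges be the singletons and let J = [n]. This is a system with u = n/2, $w=\lceil n/(8m)\rceil$ and γ = 1/k. Since $r+2\le n/(8k)$, Lemma 8 again gives (1).

*Upper bound.* Note that $n/(r+1)\ge2$ and $m\ge k^{1/(k-1)}>1$, so $\log\mu=\Omega(1)$. If m < 8, try all $2^{O(n)}$ k-term formulas. If m > n, apply Theorem 2 with n in place of m.

For 8 ≤ m ≤ n, let $\rho=\max\{n/(r+1),\rho_0\}$, where $\rho_0$ is a large constant. Then $\log\rho=O(\log(n/(r+1)))$. If $\rho^2\ge m$, we have $\log m=O(\log\mu)$, and Theorem 2 suffices.

If $\rho^2<m$, apply Theorem 7 with $D=\lceil\rho^2\rceil$, so that $\log D=O(\log\mu)$. The number of membership queries is $O((n/\rho^2)\log\rho+\log n)$. Since $\rho_0\le\rho<\sqrt n$, this is at most $n/(2\rho)\le n/\rho-1\le r$ when $\rho_0$ and n are large enough. □

**Corollary 12** *Let s = s(n) ≥ k and r = r(n) ≤ n/(10k). The class $\mathcal C$ is learnable with r membership queries and polynomially many s-term equivalence queries if and only if*
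$$s=\Omega\bigg(\Big(\frac{n\log(n/(r+1))}{\log n}\Big)^{k-1}\bigg).$$
*Here the implied constant may be any positive number. When the condition holds, polynomial time suffices.*

**Proof.** By Theorem 11, polynomially many queries suffice exactly when $(n/m)\log\mu/\log n$ is bounded. Both this condition and the stated one force $m\ge\sqrt n$ for large n. In that range $\log\mu=\Theta(\log(n/(r+1)))$, so they are equivalent. □

We have not determined the tradeoff for r between n/(10k) and Cn, and we have not optimized the dependence on k.

## 5 Applications to Other Classes

Theorem 11 holds for (k,j)-DNF uniformly in j, even when j grows with n. It also holds for the mixed class of [CGL96], in which each term has either few negative or few positive literals. Since the hard targets have disjoint terms, it holds for read-once monotone k-term DNF as well.

Exchanging zeros and ones gives the same tradeoff for k-term DNF with at most j positive literals per term. Negating targets and hypotheses gives it for the corresponding classes of k-clause CNF, learned with s-clause hypotheses.

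Finally, the adversaries use only the fact that a membership query has two possible answers. So Theorem 11 remains true if the learner may ask r arbitrary yes/no questions about the target. Up to a polynomial in the number of equivalence queries, such questions are no more useful than membership queries.

## References

[Ang87] D. Angluin. "Learning k-term DNF formulas using queries and counterexamples". Technical Report YALEU/DCS/RR-559, Yale University, 1987.

[Ang88] D. Angluin. "Queries and concept learning". Machine Learning, 2:319-342, 1988.

[Ang90] D. Angluin. "Negative results for equivalence queries". Machine Learning, 5:121-150, 1990.

[Ber93] U. Berggren. "Linear time deterministic learning of k-term DNF". In Proc. COLT, pages 37-40, 1993.

[BGHM93] N. Bshouty, S. Goldman, T. Hancock and S. Matar. "Asking questions to minimize errors". In Proc. COLT, pages 41-50, 1993.

[BS90] A. Blum and M. Singh. "Learning functions of k terms". In Proc. COLT, 1990.

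[CGL96] J. Castro, D. Guijarro and V. Lavín. "Learning nearly monotone k-term DNF". Universitat Politècnica de Catalunya, September 1996.

[Fin92] H. Finner. "A generalization of Hölder's inequality and some probability inequalities". Annals of Probability, 20:1893-1901, 1992.

[GLMWZ16] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. "Rectangles are nonnegative juntas". SIAM Journal on Computing, 45:1835-1869, 2016.

[HKSS12] L. Hellerstein, D. Kletenik, L. Sellie and R. Servedio. "Tight bounds on proper equivalence query learning of DNF". In Proc. COLT, 2012. arXiv:1111.1124.

[KS08] S. Khot and R. Saket. "Hardness of minimizing and learning DNF expressions". In Proc. FOCS, 2008.

[PV88] L. Pitt and L. Valiant. "Computational limitations on learning from examples". Journal of the ACM, 35:965-984, 1988.

[Sim95] H. U. Simon. "Learning decision lists and trees with equivalence-queries". In Proc. EuroCOLT, 1995.
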